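# Memory cost of optimal filtering for a driven giant atom in waveguide QED systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A giant atom meets its own radiation again after a delay, so its optimal filter must track the photons in flight as well as the atom. This paper determines how much memory that takes. We consider a two-level atom with a constant nonzero drive, coupled at two or more arbitrarily spaced points to a unidirectional waveguide with vacuum input. The output is measured by heterodyne detection of any positive efficiency, and filters are updated on a fixed clock, at least twice per maximal delay. If $B$ bits are carried between updates, the least possible mean deviation from the optimal atomic estimate has exact order $B^{-3/2}$. The lower bound holds at every time after eight delays, and the upper bound at every time after a transient of length $O(\log B)$. We also prove that a finite-dimensional augmented Markovian model needs Hilbert-space dimension at least of order $\varepsilon^{-1/3}$ to reach accuracy $\varepsilon$, so none is exact. Conversely, for every $\nu>0$ we design a filter on a space of dimension $O(\varepsilon^{-2-\nu})$ that keeps accuracy $\varepsilon$ after a logarithmic transient. No weak-drive, short-delay or few-photon assumption is made.

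## 1 Introduction

Measurement-based control of a quantum system rests on a filter, which converts the measurement record into the conditional state [2]. For a Markovian system the filter is a recursion on the system's own density matrix. A two-level atom, for example, is filtered exactly with three real variables.

Non-Markovian systems are commonly treated by adding ancillary modes until the enlarged system is Markovian [3]. This is difficult in waveguide quantum electrodynamics (QED) when an emitter couples to the field at distant points, as a giant atom [4] or an atom before a mirror [5] does. Wu, Xue, Zhu, Zhang and Petersen [1] pointed out that delays make the augmented system large, and they raised the problem of designing an effective filter. For a linear cavity with two coupling points they proposed a filter of Kalman type and showed numerically that it recovers from a wrong initial estimate.

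For a driven atom the dynamics is nonlinear, and the delay line can hold any number of photons. Such systems are simulated with cascaded copies [6], matrix product states [7] and discretized quantum trajectories [8,9]. Trivedi [10] bounded the number of field modes needed for the unconditional dynamics by a polynomial in the time horizon and the inverse accuracy. Emerson [11] found rank obstructions to exact differentiable filters for Markovian nonlinear oscillators. Stability of quantum Markov filters was studied in [12,13], and exponential stability was proved in [14] for finite-dimensional systems under perfect, purifying measurements. These results do not say how large a filter for a giant atom must be, or whether a filter of fixed size stays accurate indefinitely.

We answer both questions for a two-level atom with a constant nonzero drive and $N\ge2$ coupling points on a unidirectional waveguide. The input is vacuum and the output is measured by heterodyne detection. Let $T$ be the longest delay, fix an update period $\tau\le T/2$, and measure the error as the mean trace-norm distance from the optimal atomic estimate. The following hold for every initial state.

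1. Every filter that carries $B$ bits between updates has error at least $cB^{-3/2}$ at every $t\ge8T$ (Theorem 7).
2. One such filter has error at most $CB^{-3/2}$ at every $t\ge C\log B$ (Theorem 5). This bound concerns memory and does not limit arithmetic.
3. The filter of any $D$-dimensional augmented Markovian model has error at least $cD^{-3}$ at every $t\ge8T$ (Theorem 7).
4. Two truncated filters of dimension $O(\varepsilon^{-2-\nu})$, restarted in turn, have error at most $\varepsilon$ at every $t\ge C\log(1/\varepsilon)$. With precomputed coefficients, the work per update is polynomial in $1/\varepsilon$ (Theorem 6).

The exponent $3/2$ comes from antibunching. The atom cannot emit two photons at once, so its two-photon amplitude has a corner at equal emission times. If the photons leave through the first and last coupling points, that corner appears between detections a time $T$ apart. The filter must therefore correlate fine details of the present record with fine details of the past record. The same corner lets us recover the atomic operators from the output, which yields stability.

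Section 2 describes the system and its optimal filter, and Section 3 proves stability. Section 4 designs the two filters, and Section 5 proves the lower bound. Examples and conclusions follow in Sections 6 and 7.

**Notation.** $\Gamma(I)$ is the bosonic Fock space over $L^2(I)$, with exponential vectors $\mathcal E(f)$ and annihilators $b(f)=\int\bar f(u)b(u)\,du$. Inner products are linear on the right, and $\|\cdot\|_1$ is the trace norm. The positive constants $c,C,\lambda$ may depend on the model, the efficiency, $\tau$ and fixed exponents. They never depend on the time or the initial state.

## 2 System description for a driven giant atom

### 2.1 Hamiltonian and unitary evolution

Let $\sigma=|g\rangle\langle e|$ and $Z=[\sigma,\sigma^\dagger]$, so that
$$Z\sigma-\sigma Z=2\sigma. \tag{1}$$
In the frame of the drive, the atomic Hamiltonian is
$$H_S=\omega_a\sigma^\dagger\sigma+\tfrac{\Omega}{2}(\sigma+\sigma^\dagger),\qquad \Omega\neq0 .$$
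The $N\ge2$ couplings $\kappa_j\ne0$ are complex and include the propagation phases. The travel times to the last coupling point are $T=d_1>\dots>d_N=0$, with smallest gap $\ell$. We label each field mode $b(u)$ by the time $u$ at which it leaves the last point. The formal Hamiltonian is
$$H(t)=H_S+\mathrm i\sum_j\big(\kappa_j\sigma\, b^\dagger(t+d_j)-\mathrm{H.c.}\big).$$

During an interval $[s,s']$ of length at most $\ell$, the coupling points touch disjoint sets of modes. The propagator is therefore the unitary solution of an $N$-channel Hudson–Parthasarathy equation [15]. It is strongly continuous, and
$$\langle\mathcal E(f),U(s',s)\mathcal E(f_1)\rangle=e^{\langle f,f_1\rangle}\,\mathcal T\exp\int_s^{s'}G_r\,dr, \tag{2}$$
where $\mathcal T$ denotes time ordering and
$$G_r=G+\sum_j\big(\kappa_j\bar f(r+d_j)\sigma-\bar\kappa_jf_1(r+d_j)\sigma^\dagger\big),\qquad G=\beta\sigma^\dagger\sigma+\alpha(\sigma+\sigma^\dagger),$$
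$$\alpha=-\mathrm i\Omega/2,\qquad \beta=-\mathrm i\omega_a-\tfrac12\sum_j|\kappa_j|^2 .$$
Longer intervals are treated by composition.

The atom and the delay line form the space $\mathcal H=\mathbb C^2\otimes\Gamma(0,T)$. The initial state is any density operator $\rho$ on $\mathcal H$, with vacuum in the modes $u>T$. We purify $\rho$ by a reference system and write $\Psi_t=U(t,0)\Psi_0$.

At time $t$, the modes $(0,t)$ form the output, the modes $(t,t+T)$ fill the line, and the others are vacuum. Shifting the line back to $(0,T)$ gives an isometry $V_t:\mathcal H\to\Gamma(0,t)\otimes\mathcal H$. Tracing out the output gives a semigroup of channels $\Phi_t$ on $\mathcal H$.

### 2.2 Motion equation and input-output relation

**Definition 1.** A *word* $w=X_1(s_1)\cdots X_m(s_m)$ is a finite family of atomic operators with times in $(0,t)$. Operators at equal times must commute. With the times in increasing order, put
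$$\Psi_t[w]=U(t,s_m)X_mU(s_m,s_{m-1})\cdots X_1U(s_1,0)\Psi_0 .$$
Words are multiplied by joining their families, and the notation extends linearly.

The vector $\Psi_t[w]$ has norm at most $\prod\|X_i\|$. It is continuous in the times except where noncommuting factors cross, and there it has one-sided limits. Define
$$L(u)=\sum_j\kappa_j\sigma(u-d_j),\qquad A(u)=\alpha-\sum_{j<k}\bar\kappa_k\kappa_j\,\sigma(u-d_j+d_k),\qquad Y(u)=\sigma(u)A(u).$$
Since $\sigma^2=0$, we have $(A(u)-\alpha)^{N^2}=0$. Since $\alpha\neq0$, expanding this identity shows that
$$1\in\operatorname{span}\{A(u)^m:m\ge1\}. \tag{3}$$
In particular, $A(u)$ has a polynomial inverse.

**Theorem 1.** Let $w$ be a word whose factors have norm at most one.

(a) For $f\in L^2(T,\infty)$,
$$b(f)\Psi_t[w]=\int\bar f(u)\,\Psi_t[L(u)w]\,du,$$
where terms of $L(u)$ with $u-d_j\ge t$ are omitted.

(b) For $u\in(T,t)$ between the times of $w$, the vector $\Psi_t[\sigma(u)w]$ is Lipschitz in $u$, with piecewise continuous derivative
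$$\frac{d}{du}\Psi_t[\sigma(u)w]=\Psi_t\big[(\beta\sigma(u)+Z(u)A(u))w\big].$$

(c) Moving one factor by $h$ within $(T,t)$, without crossing a noncommuting factor, changes $\Psi_t[w]$ by at most $C\sqrt h$. Here $C$ may depend on the length of $w$.

**Proof.** Let $s<s'\le s+\ell$. Differentiate (2) in $\bar f$ and, separately, commute $\sigma$ through its ordered exponential. On exponential vectors this gives
$$[b(f),U(s',s)]=\sum_j\kappa_j\int_s^{s'}\bar f(r+d_j)\,U(s',r)\sigma U(r,s)\,dr, \tag{4}$$
$$[\sigma,U(s',s)]=\int_s^{s'}U(s',r)\Big\{(\beta\sigma+\alpha Z)U(r,s)-\sum_k\bar\kappa_kZU(r,s)b(r+d_k)\Big\}dr. \tag{5}$$
By closure, (4) extends to the domain of $b(f)$. Likewise, (5) extends to vectors with finite mean photon number in the set $I$ of modes touched during $[s,s']$.

For (a), use (4) to move $b(f)$ to the right until it annihilates $\Psi_0$.

For (b), take $s\ge T$ and apply (5) to $\Psi_s[w']$, where $w'$ is the part of $w$ before $s$. By (a), the operator $b(r+d_k)$ acts on this vector by inserting $\sum_{j<k}\kappa_j\sigma(r+d_k-d_j)$. This gives the integral form of (b).

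For (c), let $s'=s+h$. By (a), the mean photon number of $\Psi_s[w']$ in $I$ is $O(h)$. The vector is therefore within $O(\sqrt h)$ of a vector $\chi$ with vacuum in $I$, and
$$\|(U(s',s)-1)\chi\|^2=2\operatorname{Re}\langle\chi,(1-e^{Gh})\chi\rangle=O(h).$$
The same holds after the moved factor $X$ is applied. Hence $\|[X,U(s',s)]\Psi_s[w']\|=O(\sqrt h)$. Splitting the move at the other times of $w$ proves (c). ∎

**Remark 1.** By (b) and (c), the function $u\mapsto\Psi_t[L(u)]$ has a uniformly $\frac12$-Hölder derivative on $(3T,t)$. Two-photon amplitudes are less smooth. By (b) and (1), the $v$-derivative of $\Psi_t[\sigma(v)\sigma(u)]$ jumps by $2\Psi_t[Y(u)]$ at $v=u$. This is the corner mentioned in the introduction.

### 2.3 Photon content of the delay line

Take the cosine bases of the segments $(d_{j+1},d_j)$, and list their elements $\varphi_1,\varphi_2,\dots$ by increasing number of oscillations. Let $\hat n_k$ be the photon number in $\varphi_k$, and put
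$$\Theta=\prod_k(k+1)^{\hat n_k},\qquad \Pi_M=\mathbf 1_{\{\Theta\le M\}}.$$
Define $\Pi'_M$ in the same way from the cosine basis of an output interval $(t-\tau',t)$ with $\tau'\le T$.

**Theorem 2.** For $0<\mu<1$, $M\ge1$ and $t\ge3T$,
$$\operatorname{Tr}[\Phi_t(\rho)\Theta^\mu]\le C,\qquad \operatorname{rank}\Pi_M\le CM^{1/\mu},\qquad \|(1-\Pi_M)\Psi_t\|^2\le CM^{-\mu}.$$
The last two bounds also hold for $\Pi'_M$.

**Proof.** Let $a_{m,z}$ be the supremum of
$$k_1\cdots k_m\,\|b(\varphi_{k_1})\cdots b(\varphi_{k_m})\Psi_t[w]\|$$
over all indices and all words in $\sigma$ and $Z$ with at most $z$ factors $Z$. Then $a_{0,z}\le1$.

A nonconstant $\varphi_k$ has a primitive of size $O(1/k)$ that vanishes at both ends of its segment. Apply Theorem 1(a) to $b(\varphi_{k_m})$ and integrate by parts using Theorem 1(b). The derivative adds at most one factor $Z$. By (1), each of the at most $Nz$ jumps replaces a factor $Z$ by a multiple of $\sigma$. The finitely many constant modes need no integration by parts. Thus
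$$a_{m,z}\le Ca_{m-1,z+1}+Cz\,a_{m-1,z-1}.$$
Induction on $m$ gives $a_{m,z}\le(2C)^m m_0^{(m+z)/2}$ whenever $m+z\le m_0$. In particular, $a_{m,0}^2\le C^m m!$.

For numbers $x_k\ge1$, the binomial theorem gives
$$\Big\langle\prod_kx_k^{\hat n_k}\Big\rangle=\sum_m\frac1{m!}\sum_{k_1,\dots,k_m}\prod_i(x_{k_i}-1)\,\|b(\varphi_{k_1})\cdots b(\varphi_{k_m})\Psi_t\|^2 .$$
Choose $\mu<\mu'<1$. Take $x_k=(k+1)^{\mu'}$ for $k>k_0$ and $x_k=1$ otherwise. The series is at most $\sum_m(C\sum_{k>k_0}k^{\mu'-2})^m$, which is at most $2$ for large $k_0$. The first $k_0$ modes have uniformly bounded exponential moments of every fixed order, because Theorem 1(a) also bounds each norm in the series by $C^m$. Hölder's inequality now gives the first claim, and Markov's inequality gives the third. Finally,
$$\operatorname{rank}\Pi_M\le M^{1/\mu}\operatorname{Tr}\Theta^{-1/\mu}=2M^{1/\mu}\prod_k\big(1-(k+1)^{-1/\mu}\big)^{-1},$$
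and the product converges. The proof for $\Pi_M'$ is identical. ∎

In particular, each set $\{\rho:\operatorname{Tr}\rho\,\Theta^{1/2}\le C\}$ is compact in trace norm.

### 2.4 Heterodyne representation and filters

The output equation of [1] contains both quadratures, and we measure both. A beam splitter sends a fraction $\eta\in(0,1]$ of the output to a heterodyne detector, and the rest is lost. Under a reference measure $Q$, let $y$ be a complex Brownian motion with $\mathbb E_Q|y(t)|^2=t$. The detector is described by the isometry
$$\mathcal E(f)\mapsto \exp\Big(\sqrt\eta\int f\,d\bar y\Big)\,\mathcal E\big(\sqrt{1-\eta}\,f\big).$$
It turns $\Psi_t[w]$ into a random vector $\psi_t[w]\in\mathcal H\otimes\mathcal H_E$, where $\mathcal H_E$ holds the lost field and the reference. Put
$$\tilde\rho_t=\operatorname{Tr}_E\psi_t\psi_t^\dagger,\qquad p_t=\operatorname{Tr}\tilde\rho_t,\qquad \rho_t=\tilde\rho_t/p_t,\qquad \pi_t=\operatorname{Tr}_{\rm line}\rho_t .$$
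The record has law $dP=p_t\,dQ$, and $\pi_t$ is the optimal estimate of the atomic state. The map $\rho\mapsto\tilde\rho_t$ is linear and positive, and it composes over consecutive intervals. We call it the exact filter. Normalizing an operator of zero trace returns a fixed state by convention.

We use three standard facts. The first two follow by expanding in monomials, and the third is the injectivity of the Husimi function.

- **(H1)** For a real unit function $\varphi$, the coordinate $\xi=\int\varphi\,d\bar y$ is a standard complex Gaussian. With the orthogonal coordinates fixed, the image $\psi$ of a vector $\Psi$ is entire in $\xi$. Its derivative is $\sqrt\eta$ times the image of $b(\varphi)\Psi$.
- **(H2)** Let $\mathcal G$ be generated by the coordinates orthogonal to finitely many orthonormal $\varphi_i$. Then $\|\psi-\mathbb E_Q[\psi|\mathcal G]\|_{L^2}^2\le\sum_i\|b(\varphi_i)\Psi\|^2$. For $i\ne j$, we have $\mathbb E_Q[\bar\xi_i\bar\xi_j\psi|\mathcal G]=\mathbb E_Q[\partial_i\partial_j\psi|\mathcal G]$ and $\mathbb E_Q[\xi_i\xi_j\psi|\mathcal G]=0$.
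- **(H3)** A trace-class operator on the detected field is determined by its heterodyne density.

**Definition 2.** Fix $\tau\in(0,T/2]$, put $t_k=k\tau$, and let $y_{[s,t]}$ denote the increments of the record on $[s,t]$. A *filter* has the form
$$m_{k+1}=F_k(m_k,y_{[t_k,t_{k+1}]}),\qquad \hat\pi_t=\hat F_t(m_k,y_{[t_k,t]})\quad(t_k\le t<t_{k+1}),$$
with arbitrary measurable maps and Hermitian output. Its error is
$$\operatorname{err}_t=\mathbb E_P\|\pi_t-\hat\pi_t\|_1.$$
It is a *$B$-bit filter* if $m_k\in\{0,1\}^B$. It is a *linear filter of order $B$* if $m_k\in\mathbb R^B$, the update is linear in $m_k$, and $\hat\pi_t$ is a Hermitian matrix linear in $m_k$ divided by its trace.

The dependence on the record is unrestricted in both classes. The unnormalized Belavkin equation of any $D$-dimensional augmented model is a linear filter of order $D^2$.

## 3 Stability of the optimal filter

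### 3.1 Recovering atomic operators from the output

In this subsection $t=5T$. Let $r\in\{1,2\}$, and let $\mathfrak B$ be a continuous $r$-linear map from the total Hilbert space to a Hausdorff topological vector space. Put
$$\mathfrak B[w_1\otimes\dots\otimes w_r]=\mathfrak B(\Psi_t[w_1],\dots,\Psi_t[w_r]),$$
extend linearly, and let $\mathcal N$ be the kernel. Write $X^\Sigma=X$ if $r=1$, and $X^\Sigma=X\otimes1+1\otimes X$ if $r=2$. Products are considered only when Definition 1 allows them.

**Lemma 1.** Suppose that $\mathcal N$ is stable under multiplication by $L(u)^\Sigma$ for $T<u<t$. Then it is stable under $\sigma(u)^\Sigma$ for $T<u<t$. If $r=1$, it is also stable under $Z(u)$ for $2T<u<t$.

**Proof.** The kernel is closed under one-sided limits and derivatives in the times. We may disregard countably many values of $u$, since continuity recovers them. Fix $f\in\mathcal N$ and $u\in(T,t-T)$ such that no time of $f$ differs from $u$ by an integer combination of the $d_j$.

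Suppose that $fp\in\mathcal N$, where $p$ contains only factors $\sigma$ with times in $[u-T,u]$. Multiply by $L(v)^\Sigma$ and differentiate in $v$. As $v$ passes $u+T$, the only noncommuting factors that meet are $Z(v-T)$ and $\sigma(u)$ in the same tensor factor. By (1), the jump of the derivative is $2\kappa_1f\,\mathcal Rp$. Here $\mathcal R$ replaces one occurrence of $\sigma(u)$ by $\sigma(u)A(u)$ and sums over the occurrences. Thus
$$fp\in\mathcal N\ \Longrightarrow\ f\,\mathcal Rp\in\mathcal N. \tag{6}$$
This implication does not itself require $f\in\mathcal N$.

Starting from $p=L(u)^\Sigma$, we obtain $f\,(\sigma(u)A(u)^m)^\Sigma\in\mathcal N$ for every $m\ge1$. By (3), $f\sigma(u)^\Sigma\in\mathcal N$. The identity
$$\kappa_N\sigma(u)=L(u)-\sum_{j<N}\kappa_j\sigma(u-d_j)$$
extends this to all $u<t$ in steps of length $\ell$.

If $r=1$, differentiating $f\sigma(u)$ gives $fZ(u)A(u)\in\mathcal N$. For $u>2T$ we may multiply by the polynomial $A(u)^{-1}$. ∎

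**Remark 2.** The hypothesis holds if $\mathfrak B$ is a bounded operator acting on $\mathcal H$, since it then commutes with the output annihilators. It also holds if $\mathfrak B$ is a pointwise multilinear expression in the random vectors with antiholomorphic coefficients, the target having the topology of convergence in probability. In that case, differentiate $\mathfrak B[f]=0$ by (H1). In both cases, apply Theorem 1(a) and let the test function concentrate at $u$.

**Lemma 2.** There is a nonzero vector $\chi$ of the field and reference, with vacuum in the modes $u>7T/2$, such that $|g\rangle\chi$ lies in the closed span of each of the families
$$\{\Psi_t[w]\},\qquad\{\sigma\Psi_t[\sigma(4T)w]\}.$$
Here $w$ ranges over words in $\sigma$ and $Z$ with times in $(2T,5T)$.

**Proof.** We use the Zeno effect. Let $P_g=(1+Z)/2$. Over a partition of a fixed interval, the product of the operators $P_gU(s_{i+1},s_i)P_g$ tends strongly to $P_g$ as the mesh tends to zero.

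It suffices to check this on intervals of length at most $\ell$. Since $\langle g|G_r|g\rangle=0$, each cell contributes $1+O((s_{i+1}-s_i)^2)$ in (2) for bounded test functions. The products are contractions converging weakly to the identity on the range of $P_g$, so they converge strongly.

One of $P_g\Psi_{5T/2}$ and $\sigma\Psi_{5T/2}$ is nonzero; call it $|g\rangle\chi$. Freezing the atom until time $5T$ proves the first claim.

For the second, (5) gives
$$\sigma U(s,s-h)|g\rangle\chi=\alpha h|g\rangle\chi+o(h)\qquad(s=4T,\ 5T).$$
Freeze the atom except on $(4T-h,4T)$ and $(5T-h',5T)$. Divide by $\alpha^2hh'$, and let first $h$ and then $h'$ tend to zero. ∎

**Theorem 3.** There is a unique stationary state $\rho_\infty$. For every trace-class $X$,
$$\|\Phi_t(X)-\operatorname{Tr}(X)\rho_\infty\|_1\le Ce^{-\lambda t}\|X\|_1 .$$

**Proof.** Let $\mathfrak B$ be the projection onto the kernel of $\Phi_{5T}(\rho)$. The empty word lies in $\mathcal N$. By Lemmas 1 and 2, $\mathfrak B$ annihilates $|g\rangle\chi$. Hence $|g,\mathrm{vac}\rangle$ lies in the support of $\Phi_{5T}(\rho)$ for every $\rho$.

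No two such states are orthogonal, so $\|\Phi_{5T}(\rho-\rho')\|_1<2$. By Theorem 2, $\Phi_{3T}$ maps all states into a compact set. Therefore
$$\sup_{\rho,\rho'}\|\Phi_{8T}(\rho-\rho')\|_1<2.$$
So $\Phi_{8T}$ is a strict contraction on traceless Hermitian operators, and the theorem follows. ∎

### 3.2 Forgetting of the initial state

For vectors, put $\|a\wedge a'\|^2=\|a\|^2\|a'\|^2-|\langle a,a'\rangle|^2$. For positive operators with traces $p$ and $p'$, let $\mathfrak d(\tilde\rho,\tilde\rho')$ be the least value of $\|a\wedge a'\|$ over their purifications. By Uhlmann's theorem, $\mathfrak d^2=pp'-\|\sqrt{\tilde\rho}\sqrt{\tilde\rho'}\|_1^2$. The normalized states differ by at most $2\mathfrak d/\sqrt{pp'}$. Hence, for every $m>0$,
$$p\,\|\tilde\rho/p-\tilde\rho'/p'\|_1\le2\sqrt m\,\mathfrak d(\tilde\rho,\tilde\rho')+2p\,\mathbf 1_{\{p>mp'\}}. \tag{7}$$

Monotonicity of fidelity along filters is known [13], and contraction of areas was used for perfect measurements in [14,16]. Here we must also allow for lost light and an infinite-dimensional state space.

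**Theorem 4.** For any two initial states,
$$\mathbb E_Q\,\mathfrak d(\tilde\rho_t,\tilde\rho_t')\le Ce^{-\lambda t}\,\mathfrak d(\rho,\rho').$$

**Proof.** Write two purifications as $a_1$ and $Fa_1+\delta a_2$, with $a_1,a_2$ orthonormal and $F=\sqrt{1-\delta^2}$. Their random images span the area $\delta\|a_1(y)\wedge a_2(y)\|$. Its mean is at most $\delta$ by Cauchy–Schwarz. Therefore $\mathbb E_Q\mathfrak d$ is nonincreasing in time.

*Step 1: bounded pairs.* We claim that for each $E$ there are $t_*$ and $\theta<1$ such that $\mathbb E_Q\mathfrak d(\tilde\rho_{t_*},\tilde\rho'_{t_*})\le\theta\delta$ whenever $\|\Theta^{1/4}a_i\|\le E$.

Suppose not. Then there is a sequence of triples $(a_1,a_2,\delta)$ along which $\delta^{-1}\mathbb E_Q\mathfrak d\to1$ at each fixed time. The positive block operators $(\operatorname{Tr}_{\rm ref}a_ia_j^\dagger)_{ij}$ lie in a compact set. Replace each pair by the canonical purification of this operator, which changes it only by an isometry of the reference. A subsequence of the triples then converges. We keep the same letters for the limit.

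Fix $t$, and let $S(y)$ be a bounded measurable Hermitian operator on $\mathcal H_E$. Rotating the second random purification by $e^{\mathrm i\delta S}$ does not change its state. Passing to the limit gives
$$\mathbb E_Q\|a_1(y)\wedge a_S(y)\|\ge1,\qquad a_S=e^{\mathrm i\delta S}a_2+F\,\frac{e^{\mathrm i\delta S}-1}{\delta}\,a_1,$$
where the quotient means $\mathrm iS$ if $\delta=0$.

The choice $S=0$ shows that $a_1(y)$ and $a_2(y)$ are almost surely orthogonal and of equal norm. Now take a fixed $S$, multiplied by a rational $x$ and an indicator function. We find that $\|a_1(y)\wedge a_{xS}(y)\|^2$ is almost surely minimal at $x=0$. Its derivative there is $2F\|a_1(y)\|^2\operatorname{Im}\langle a_1(y),Sa_2(y)\rangle$. If $F=0$, minimality instead forces $\langle a_1(y),e^{\mathrm ixS}a_2(y)\rangle=0$. In either case,
$$\operatorname{Im}\langle a_1(y),Sa_2(y)\rangle=0\quad\text{almost surely.}$$

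By (H3), the nonzero operator $\mathrm i(a_1a_2^\dagger-a_2a_1^\dagger)$ has zero marginal on the output and reference at every time. Take a nonzero diagonal matrix element in the reference. This gives a finite-rank Hermitian operator $X\ne0$ on $\mathcal H$ with $\operatorname{Tr}_{\mathcal H}V_tXV_t^\dagger=0$ for all $t$.

Diagonalize $X=\sum_ix_i\chi_i\chi_i^\dagger$. The following overlap identity, of the kind used in [17], and Theorem 3 give
$$\|\operatorname{Tr}_{\mathcal H}V_tXV_t^\dagger\|_{\rm HS}^2=\sum_{i,j}x_ix_j\|\Phi_t(\chi_i\chi_j^\dagger)\|_{\rm HS}^2\longrightarrow\operatorname{Tr}(\rho_\infty^2)\sum_ix_i^2>0.$$
This contradiction proves the claim.

*Step 2: arbitrary pairs.* Evolve optimal purifications for a time $3T$. Let $a_2^\perp(y)$ be the part of $a_2(y)$ orthogonal to $a_1(y)$. The measure $\|a_1\|\|a_2^\perp\|\,dQ$ has mass at most one. By Theorem 2, its integral of
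$$\frac{\|\Theta^{1/4}a_1\|}{\|a_1\|}+\frac{\|\Theta^{1/4}a_2^\perp\|}{\|a_2^\perp\|}$$
is at most $\mathbb E_Q\big[2\|\Theta^{1/4}a_1\|\|a_2\|+\|a_1\|\|\Theta^{1/4}a_2\|\big]\le C$.

For a fixed large $E$, Step 1 therefore applies outside a set of mass at most $1/2$. After a further time $t_*$, the mean of $\mathfrak d$ is at most $\frac{1+\theta}2\delta$. Iteration completes the proof. ∎

**Corollary 1.** After decreasing $\lambda$, the following hold.

(a) If $\rho=\rho_\infty$ and $s\ge3T$, the exact filter restarted from $\rho_\infty$ at time $s$ has error at most $Ce^{-\lambda(t-s)}$.

(b) If $t\ge6T$ and a state-valued estimate depends only on $y_{[t/2,t]}$, its errors under any two initial states differ by at most $Ce^{-\lambda t}$.

**Proof.** Let $\rho$ be arbitrary and $s\ge3T$. Restart the exact filter at $s$ from $\Pi_M/D$, where $D=\operatorname{rank}\Pi_M$, and call its atomic output $\pi_t^*$.

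Given $\rho_s$, let $p,p',p_1,p_2$ be the densities of the subsequent record generated by $\rho_s$, $\Pi_M/D$, $\Pi_M\rho_s\Pi_M$ and $(1-\Pi_M)\rho_s(1-\Pi_M)$, respectively. Then $p\le2p_1+2p_2$ and $p_1\le Dp'$. Hence $p\le4p_2$ on $\{p>4Dp'\}$. Theorems 2 and 4 and inequality (7) give
$$\mathbb E_P\|\pi_t-\pi_t^*\|_1\le CMe^{-\lambda(t-s)}+CM^{-1/2}.$$
For $M=e^{\lambda(t-s)/2}$ this is exponentially small in $t-s$.

The estimate in (a) equals $\mathbb E_P[\pi_t|y_{[s,t]}]$. A conditional expectation has at most twice the error of any estimate based on the same data, which proves (a).

For (b), take $s=t/2$ and replace $\pi_t$ by $\pi_t^*$ in the definition of the error. The resulting quantity depends only on the law of $y_{[s,t]}$. By Theorem 3, the two laws are exponentially close in total variation. ∎

## 4 Filter design

### 4.1 A filter with optimal memory

The first filter stores a compressed record whose resolution decreases with age. Its allocation of bits to frequencies follows the usual practice of functional quantization [18].

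Let $\varphi_1,\varphi_2,\dots$ now be the cosine basis of one clock period, with coordinates $\xi_k$. For a power of two $n$ and $k\le n$, put $\delta_k=4^{-\lfloor\log_2(n/k)\rfloor}$. Divide $[-1/\delta_k,1/\delta_k]$ into cells of length $\delta_k$, and add the two remaining half-lines.

The *code of resolution $n$* lists the cells containing $\operatorname{Re}\xi_k$ and $\operatorname{Im}\xi_k$ for $k\le n$. It takes $O(\sum_{k\le n}\log(2n/k))=O(n)$ bits, and it determines the code of resolution $n/2$.

**Algorithm 1: Filtering with a compressed record**

**Input:** A power of two $n\ge2$. Put $q=\lceil 3\log n/(2\lambda\tau)\rceil$. For $0\le i<q$, let $n_i$ be the least power of two not below $\max(ne^{-\lambda\tau i/3},n^{2/3})$.

**Step 1.** At each clock time, increase the age of every stored code by one. Discard the code of age $q$, and reduce the code of age $i$ to resolution $n_i$.

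**Step 2.** Store the code of the period just completed, with age $0$ and resolution $n$.

**Output:** The conditional expectation of $\pi_t$, computed for $\rho=\rho_\infty$, given the stored codes and the record since the last clock time.

**Theorem 5.** For every $B\ge2$ there is a $B$-bit filter, independent of the initial state, such that
$$\operatorname{err}_t\le CB^{-3/2}$$
for every initial state and every $t\ge C\log B$.

**Proof.** Algorithm 1 stores $O(\sum_in_i)=O(n)$ bits. It suffices to bound its error by $Cn^{-3/2}$ for $t\ge C\log n$, since small $B$ is covered by enlarging $C$. By Corollary 1, we may take $\rho=\rho_\infty$ and discard the record before the stored periods. These periods all lie after $3T$.

*One period.* Let $\Psi$ be the vector at the end of a period. Integration by parts expresses $b(\varphi_k)\Psi$ as $O(1/k)$ times a sine coefficient of the derivative in Remark 1. The odd periodic extension of that derivative has $L^2$ modulus of continuity $O(\sqrt h)$. Parseval's identity therefore gives
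$$\sum_{k>m}\|b(\varphi_k)\Psi\|^2\le Cm^{-3}. \tag{8}$$

The Gaussian measure conditioned on any cell for $\xi_k$ has Poincaré constant $O(\delta_k^2)$. On a bounded cell this holds because the density varies by a bounded factor. On a half-line $[R,\infty)$ it follows from
$$\int_R^\infty \|f\|^2e^{-x^2}dx\le R^{-2}\int_R^\infty \|f'\|^2e^{-x^2}dx\qquad\text{if } f(R)=0,$$
which is proved by integration by parts.

Let $\psi'$ be the $Q$-conditional expectation of $\psi$ given the earlier record and the code of this period. Tensorization, (H1) and (8) give
$$\|\psi-\psi'\|_{L^2}^2\le C\sum_k\min\{1,(k/n)^4\}\,\|b(\varphi_k)\Psi\|^2\le Cn^{-3}. \tag{9}$$

*All periods.* Let $\mathcal G_i$ be generated by the stored codes of age at least $i$ and the full record of the later periods up to $t$. Thus $\mathcal G_q$ is the full record in the window, and $\mathcal G_0$ is the information used by the algorithm.

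Form $\psi$ and $\psi'$ for the period of age $i$, at resolution $n_i$. Average their unnormalized states under $Q$ over the earlier record, given the older codes. The resulting operators are purified by $\psi$ and $\psi'$, with the averaged variables included in the purifying space. By (9), their mean distance $\mathfrak d$ is at most $\varepsilon_i=Cn_i^{-3/2}$.

Propagate both operators to time $t$ by the exact filter. After normalization, the first yields $\mathbb E_P[\pi_t|\mathcal G_{i+1}]$, and the second yields a $\mathcal G_i$-measurable estimate. Their traces satisfy $\mathbb E_Q(\sqrt p-\sqrt{p'})^2\le\varepsilon_i^2$, because the purifications evolve isometrically. Also, $p\le4(\sqrt p-\sqrt{p'})^2$ on $\{p>4p'\}$.

Apply (7) with $m=4$, Theorem 4 and the factor-two property of conditional expectations. This gives
$$\mathbb E_P\big\|\mathbb E_P[\pi_t|\mathcal G_{i+1}]-\mathbb E_P[\pi_t|\mathcal G_i]\big\|_1\le Ce^{-\lambda\tau i}\varepsilon_i+C\varepsilon_i^2 .$$
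The sum over $i$ is at most $Cn^{-3/2}\sum_ie^{-\lambda\tau i/2}+Cqn^{-2}\le Cn^{-3/2}$. ∎

### 4.2 A filter with polynomial work per update

Theorem 5 does not bound the cost of evaluating the output. The second filter uses more memory but consists of finite matrix operations.

**Algorithm 2: Filtering with a truncated delay line**

**Input:** Integers $M$ and $q$.

**Step 1.** Over each full or partial clock period of length $\tau'$, replace $V_{\tau'}$ in the exact filter by $(\Pi_M'\otimes\Pi_M)V_{\tau'}\Pi_M$.

**Step 2.** Run two copies of this recursion. Every $q$ periods, restart the older copy from $\Pi_M\rho_\infty\Pi_M$.

**Output:** The normalized atomic state of the copy that has run longer.

**Theorem 6.** For $\nu>0$ and $0<\varepsilon<1/2$, one can choose $M$ and $q$ such that
$$D=\operatorname{rank}\Pi_M\le C\varepsilon^{-2-\nu}$$
and $\operatorname{err}_t\le\varepsilon$ for every initial state and every $t\ge C\log(1/\varepsilon)$. With precomputed coefficients, each update uses polynomially many cosine integrals and arithmetic operations in $1/\varepsilon$.

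**Proof.** By Corollary 1(b), it suffices to reach accuracy $\varepsilon/2$ for $\rho=\rho_\infty$. The copy in use has run for between $q$ and $2q$ periods. Compare it with the exact filter restarted at the same time.

The truncated steps are contractions, so the two purifying vectors differ by at most the sum of the projection errors on the exact vectors. By stationarity and Theorem 2, this sum is at most $CqM^{-\mu/2}$. The mean distance between the normalized states is at most four times the distance between these vectors. Corollary 1(a) then gives
$$\operatorname{err}_t\le CqM^{-\mu/2}+Ce^{-\lambda q\tau}.$$
Take $q$ of order $\log(1/\varepsilon)$, $M$ of order $(q/\varepsilon)^{2/\mu}$, and $\mu$ close to $1$. The rank bound follows from Theorem 2.

For the cost, expand the truncated map as $\sum_{\mathbf n}|\mathbf n\rangle\otimes K_{\mathbf n}$ over the $O(M^{1/\mu})$ retained number states of the output. The update is
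$$\tilde\rho\mapsto\sum_{\mathbf n,\mathbf n'}\langle\mathbf n'(y),\mathbf n(y)\rangle\,K_{\mathbf n}\tilde\rho K_{\mathbf n'}^\dagger .$$
Each scalar is a product of one-mode polynomials in $\xi_1,\dots,\xi_M$ and their conjugates, of total degree at most $2\log_2M$. ∎

## 5 Lower bound on the memory

We first show that the corner in Remark 1 affects the normalized atomic state. For a Pauli matrix $X$, put
$$x(\psi)=\frac{\langle\psi,X\psi\rangle}{\|\psi\|^2},\qquad \Xi(\psi)=(X-x(\psi))\psi,$$
with $x(0)=0$. The elementary bound
$$\|\psi\|\,|x(\psi)-x(\psi')|\le4\|\psi-\psi'\| \tag{10}$$
shows that $\Xi$ is Lipschitz. With $J=(t-3T/2,\,t-T)$, define
$$\mathcal S_t(\rho)=\sum_X\int_J\mathbb E_Q\big|\langle\Xi(\psi_t),\psi_t[Y(u)]\rangle\big|\,du .$$

**Lemma 3.** For every $\rho$ and every $t\ge8T$, we have $\mathcal S_t(\rho)\ge c$.

**Proof.** The function $\mathcal S_{5T}$ is continuous in $\rho$, as one sees from canonical purifications. The Markov property gives $\mathcal S_t(\rho)=\mathbb E_P\,\mathcal S_{5T}(\rho_{t-5T})$. By Theorem 2, $\rho_{t-5T}$ lies in a fixed compact set with probability at least $1/2$. It therefore suffices to show that $\mathcal S_{5T}$ never vanishes.

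Suppose that $\mathcal S_t(\rho)=0$ with $t=5T$. For a vector $\Psi'$, let $\mathsf m(\Psi')$ be the random $2\times2$ matrix obtained from $\psi'\psi_t^\dagger$ by tracing out everything except the atom. Regard these matrices as vectors in $\mathbb C^4$, and put
$$\mathfrak B(\Psi',\Psi'')=\mathsf m(\Psi')\wedge\mathsf m(\Psi'').$$
Lemma 1 applies by Remark 2. The assumption says that $\mathsf m(\Psi_t[Y(u)])$ is almost surely a multiple of $\mathsf m(\Psi_t)$. Thus $Y(u)\otimes1\in\mathcal N$ for $u\in J$.

By (6) and (3), $\sigma(u)\otimes1\in\mathcal N$. Differentiating in $u$ gives $Z(u)A(u)\otimes1\in\mathcal N$.

Multiply this by $\sigma(v)^\Sigma$, and take the jump of the $v$-derivative at $v=u+T$. The only contribution arises when the term $-\bar\kappa_N\kappa_1\sigma(v-T)$ of $A(v)$ crosses $Z(u)$. Hence $Z(u+T)Y(u)\otimes1\in\mathcal N$. Multiply once more by $\sigma(v)^\Sigma$, and take the jump of the value at $v=u+T$. This gives
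$$\sigma(u+T)Y(u)\otimes1\in\mathcal N.$$

Let $u\uparrow4T$, and write $Y=Y(4T)$ and $\mathsf m_Y=\mathsf m(\Psi_t[Y])$. Both $\mathsf m_Y$ and $\sigma\mathsf m_Y$ are multiples of $\mathsf m(\Psi_t)$, and all three vanish where $\psi_t=0$. Since $\sigma$ is nilpotent, it follows that $\sigma\mathsf m_Y=0$ almost surely. In particular,
$$\langle\sigma^\dagger\sigma\psi_t[Y],\psi_t\rangle=0\quad\text{almost surely.}$$

Apply Lemma 1 to the linear map $\Psi'\mapsto\langle\sigma^\dagger\sigma\psi_t[Y],\psi'\rangle$. Its kernel contains the empty word and therefore contains $Y$. This means $\sigma\Psi_t[Y]=0$.

Finally, apply Lemma 1 to $\Psi'\mapsto\sigma\Psi'$ and multiply by $A(4T)^{-1}$. We obtain $\sigma\Psi_t[\sigma(4T)w]=0$ for all the words in Lemma 2. This contradicts that lemma. ∎

**Theorem 7.** For every $B\ge1$, every $B$-bit filter and every linear filter of order $B$ satisfies
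$$\operatorname{err}_t\ge cB^{-3/2}$$
for every initial state and every $t\ge8T$. This holds even if the filter is designed for that initial state and that time.

**Proof.** We locate within $\pi_t$ an inner product between $n$ old and $n$ recent Gaussian coordinates. As in one-way communication lower bounds [19], a short message about the old coordinates cannot reproduce it.

*Step 1: the coordinates.* By Lemma 3, some Pauli matrix $X$ contributes at least $c$ to $\mathcal S_t(\rho)$. Choose a clock time $t_k\in[t-T,t-T/2]$. It separates $J$ from $J+T$.

Divide $J$ into $n$ cells of length $h=T/(2n)<\ell/2$, with left endpoints $u_i$. Let $\varphi_i$ be the normalized Legendre polynomial of degree two on cell $i$, and let $\varphi_i^+$ be its translate by $T$. Call their coordinates $\xi_i$ and $\zeta_i$. Let $\mathcal G$ be generated by all coordinates orthogonal to these. Put
$$\varepsilon=h^{3/2},\qquad \psi=\psi_t,\qquad \psi^0=\mathbb E_Q[\psi|\mathcal G],\qquad \gamma_i=\psi_t[Y(u_i)],\qquad \gamma_i^0=\mathbb E_Q[\gamma_i|\mathcal G].$$

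Each test function is orthogonal to affine functions. By Remark 1, its annihilator sends $\Psi_t$ to a vector of norm $O(h^2)$. Since $u\mapsto\Psi_t[L(u)Y(u_i)]$ is Lipschitz, it sends $\Psi_t[Y(u_i)]$ to a vector of norm $O(h^{3/2})$. By (H2),
$$\|\psi-\psi^0\|_{L^2}\le C\varepsilon,\qquad\|\gamma_i-\gamma_i^0\|_{L^2}\le Ch. \tag{11}$$

For $u$ and $v-T$ in cell $i$, Theorem 1 and (1) give
$$\partial_v\Psi_t[L(u)L(v)]=\chi_i+2\kappa_1\kappa_N\mathbf 1_{\{v>u+T\}}\Psi_t[Y(u_i)]+O(\sqrt h),$$
where $\chi_i$ does not depend on $u$ or $v$. Integrate $\Psi_t[L(u)L(v)]$ against $\varphi_i(u)\varphi_i^+(v)$, by parts in $v$. The term $\chi_i$ drops out, leaving
$$b(\varphi_i)b(\varphi_i^+)\Psi_t=c_0h^2\,\Psi_t[Y(u_i)]+O(h^{5/2}). \tag{12}$$
Here $c_0=-2\kappa_1\kappa_N\int_0^1\tilde\varphi^2\ne0$, and $\tilde\varphi$ is the primitive, vanishing at $0$, of the normalized Legendre polynomial on $[0,1]$.

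*Step 2: a correlation of the optimal estimate.* Choose $\mathcal G$-measurable phases $\omega_i$ such that $\omega_ic_0\langle\Xi(\psi^0),\gamma_i^0\rangle\ge0$. Put
$$W=\frac2{\sqrt n}\sum_i\operatorname{Re}(\omega_i\bar\xi_i\bar\zeta_i),\qquad \Lambda=2\operatorname{Re}\langle\Xi(\psi^0),\psi-\psi^0\rangle .$$
Given $\mathcal G$, the variable $W$ has mean zero and a uniformly bounded fourth moment under $Q$. By (H1), (H2) and (12),
$$\mathbb E_Q[\Lambda W]=\frac{2\eta|c_0|h^2}{\sqrt n}\sum_i\mathbb E_Q|\langle\Xi(\psi^0),\gamma_i^0\rangle|+O(\sqrt n\,h^{5/2}).$$
By (11) and the Lipschitz bounds, $h$ times the sum differs by $O(h)$ from the contribution of $X$ to $\mathcal S_t(\rho)$. Therefore, for all $n$ above a fixed constant,
$$\mathbb E_Q[\Lambda W]\ge c\varepsilon. \tag{13}$$

Let $R=x(\psi)-x(\psi^0)$. Then $p_tR=\Lambda+O(\|\psi-\psi^0\|^2)$, and (10) gives $\mathbb E_PR^2\le C\varepsilon^2$.

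Fix $K\ge2$. Let $W_K$ be $W$ clipped to $[-K,K]$, and let $R_K$ be $R$ clipped to $[-K^2\varepsilon,K^2\varepsilon]$. The fourth-moment bound gives
$$\mathbb E_Q[(W-W_K)^2|\mathcal G]\le CK^{-2},\qquad \mathbb E_Q[|W-W_K|\,|\,\mathcal G]\le CK^{-3}.$$
Also, $\mathbb E_P|R-R_K|\le C\varepsilon K^{-2}$. From (11), (13) and Cauchy–Schwarz we obtain
$$\mathbb E_P[R_KW_K]\ge c\varepsilon-C\varepsilon/K-CK\varepsilon^2. \tag{14}$$

*Step 3: the same correlation for a $B$-bit filter.* Let $\hat R$ be $\operatorname{Tr}(X\hat\pi_t)-x(\psi^0)$, clipped in the same way as $R$. Since $\mathbb E_Q\big|p_t-\|\psi^0\|^2\big|\le C\varepsilon$,
$$\mathbb E_P[\hat RW_K]=\mathbb E_Q\big[\|\psi^0\|^2\,\mathbb E_Q[\hat RW_K|\mathcal G]\big]+O(K^3\varepsilon^2). \tag{15}$$

Condition on $\mathcal G$. The memory $m_k$ is now a function of $\xi$, while $\hat R$ is a function of $m_k$ and the independent vector $\zeta$.

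For an event $F$ of Gaussian probability $q$, Jensen's inequality applied to exponential moments gives $\|\mathbb E[\xi|F]\|^2\le C\log(1/q)$. Averaging over the at most $2^B$ memory values gives $\mathbb E\|\mathbb E[\xi|m_k]\|^2\le CB$. Hence $\mathbb E[W|m_k,\zeta]$ has mean square at most $CB/n$. Since $|\hat R|\le K^2\varepsilon$,
$$|\mathbb E_Q[\hat RW_K|\mathcal G]|\le CK^2\varepsilon\sqrt{B/n}+C\varepsilon/K. \tag{16}$$

Clipping does not increase distances, so $|R_K-\hat R|\le\|\pi_t-\hat\pi_t\|_1$. Combining (14)–(16) gives
$$K\operatorname{err}_t\ge\varepsilon\big(c-C/K-CK^3\varepsilon-CK^2\sqrt{B/n}\big).$$
Choose $K$ large, and then take $n$ to be a large fixed multiple of $B$. This proves the bound for $B$-bit filters.

*Step 4: linear filters.* Condition on $\mathcal G$ again, and consider the functions $\zeta\mapsto\hat R/(K^2\varepsilon)$ indexed by $m_k\in\mathbb R^B$. Whether such a function exceeds a given level at a given point is decided by the signs of two linear forms in $m_k$. Counting sign patterns of hyperplanes shows that their subgraphs have Vapnik–Chervonenkis (VC) dimension $O(B)$.

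A class bounded by one whose subgraphs have VC dimension $v\ge1$ has, for every probability measure and $0<\delta<1$, an $L^1$ net of radius $\delta$ with at most $(C/\delta)^{Cv}$ elements [20, Theorem 2.6.7]. Take $\delta=K^{-4}$. Replacing $\hat R$ by the corresponding net element changes the left side of (16) by at most $\varepsilon/K$. The index of that element is a message of $O(B\log K)$ bits about $\xi$, so Step 3 applies. ∎

**Remark 3.** Theorems 5 and 7 show that order $\varepsilon^{-2/3}$ bits are necessary and sufficient for long-time accuracy $\varepsilon$. Taking $B=D^2$ in Theorem 7 shows that an augmented model needs $D\ge c\varepsilon^{-1/3}$. For the driven atom, the growth in dimension anticipated in [1] thus occurs for every choice of ancillary system.

## 6 Examples

### 6.1 Two coupling points

Take the geometry of [1], with $\kappa_1=\kappa_2=-\mathrm i\sqrt{\gamma/2}$. Then
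$$L(u)=-\mathrm i\sqrt{\gamma/2}\,[\sigma(u)+\sigma(u-T)],\qquad A(u)=-\tfrac{\mathrm i\Omega}2-\tfrac\gamma2\sigma(u-T).$$
Formally setting $\Omega=0$, replacing $\sigma$ by a cavity annihilator and replacing $Z$ by $1$ turns Theorem 1 into the delayed equations of [1] acting on vacuum input.

For the cavity, the commutator in (1) vanishes and there is no corner. For the atom, the derivative of the two-photon amplitude jumps at lag $T$ by
$$\tfrac\gamma2\,\Psi_t\big[\sigma(u)\big(\mathrm i\Omega+\gamma\sigma(u-T)\big)\big].$$
The law $B^{-3/2}$ holds for every $\gamma>0$, $T>0$ and $\Omega\ne0$.

### 6.2 The roles of the delay and the drive

Both ingredients are needed in Theorem 7. With one coupling point, the Belavkin equation is an exact linear filter of order four. With $\Omega=0$, the state $|g,\mathrm{vac}\rangle$ is stationary and is filtered without memory.

No condition on the phases or spacings is needed. An undriven atom with three coupling points can support bound states that oscillate forever [21]. By Theorem 3, any nonzero constant drive applied directly to that atom makes it relax exponentially to a unique stationary state. Theorems 5–7 then apply.

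## 7 Conclusion

For a driven two-level giant atom on a unidirectional waveguide, with vacuum input and heterodyne detection, the best long-time error of a filter carrying $B$ bits between updates has order $B^{-3/2}$. The exponent does not depend on the number or spacing of the coupling points, the nonzero drive strength or the positive detector efficiency. No finite-dimensional augmented model is exact, but a truncated filter of polynomial size stays accurate at all times after a logarithmic transient.

The constants come partly from compactness and are not explicit. The best exponent for the Hilbert-space dimension is not determined here. Homodyne detection, bidirectional waveguides and networks of several atoms also remain to be treated.
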